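\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\fn}[1]{\textnormal{\texttt{#1}}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\imp}{\;\Rightarrow\;}

\title{A Short Proof of Fair Stuttering Refinement\\
from Pairwise Checks on Finitely Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sumners showed that, for finitely many asynchronous tasks with a pairwise
blocking relation, fair stuttering refinement follows from single-step checks
that match the specification and exclude deadlock and starvation. His proof
builds a system-wide ordinal measure along chains of blocked tasks. We prove
the same theorem without building a measure: among the tasks that move only
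finitely often in a fair run, one of least deadlock rank would eventually stay
unblocked, and so would move again. The argument allows arbitrary ordinals as
starvation ranks. We also give separate proofs of his two intermediate
reductions, and illustrate the argument on the Bakery Algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

A concurrent implementation interleaves many small steps of many tasks, while
its specification describes each task in a few large steps. A designer wants to
know that the small steps add up to the large ones and that no task is left
waiting forever. Fair stuttering refinement expresses both demands. Each fairly
scheduled run of the implementation must map to a run of the specification in
which every task keeps advancing.

Earlier work reduces refinement to facts about single steps by means of
ranks~\cite{MNS,RaySumners}. Sumners~\cite{Sumners} went further for systems of
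finitely many tasks in which blocking is a relation between two task states.
Besides an invariant and the usual matching of steps, he asks for a rank that
decreases from a blocked task to its blocker, and a rank that limits how long
one task can obstruct another. His main theorem says that these checks imply
fair stuttering refinement. The proof has two stages. One follows a chain of
blockers to an unblocked task, sums the pairwise ranks at each link, bounds the
length of the chain, and encodes the sums as an ordinal. It must then control
how the chain changes under a step of any other task. The other stage combines
this ordinal with fairness counters to prove progress. This is the only earlier
proof of the theorem that we know. The sequel~\cite{Sumners20} addresses the
generation of ranks and refers to~\cite{Sumners} for starvation freedom.

In this paper we wait until all the tasks that move only finitely often have
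stopped. Blocking among them can no longer change, and the other tasks
eventually cease to block them. One use of the deadlock rank, in one state,
then gives a contradiction. This replaces the chains, the sums, the
lexicographic measures and the six intermediate system-level properties. The
whole proof consists of Lemma~\ref{lem:match} and Theorem~\ref{thm:main}, and
uses only the fact that the ordinals are well ordered. Unlike the original, it
has not been checked in ACL2.

The ingredients are familiar from liveness proofs for particular algorithms.
Assuming that a process is stuck and deriving a contradiction is the style of
Owicki and Lamport~\cite{OL}. Acyclic precedence among processes is central to
Chandy and Misra~\cite{CM}. Hesselink~\cite[Sections 3.2 and 4.8]{Hesselink}
uses both a minimal waiting process and a pairwise measure that eventually
stabilizes. Sumners himself remarks that his deadlock rank gives each nonempty
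set of tasks a member that no other member blocks. Our contribution is to see
that this remark, applied to the set of stopped tasks, makes his global
construction unnecessary.

Section~\ref{sec:prelim} gives the definitions, Sections~\ref{sec:match}
and~\ref{sec:pairs} give the proof, and Section~\ref{sec:bakery} gives an
example. Section~\ref{sec:further} proves the two intermediate reductions
of~\cite{Sumners}, on which the main theorem no longer depends.

\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{Sumners}, in mathematical notation. A
\emph{system} has a set of states, a set $K$ of task identifiers with
$\fn{nil}\notin K$, and predicates $\fn{init}(x)$, $\fn{next}(x,y,k)$ and
$\fn{blok}(x,k)$. We write $x\step{k}y$ for $\fn{next}(x,y,k)$, and call $k$
\emph{blocked} in $x$ if $\fn{blok}(x,k)$ holds.

An \emph{implementation} is a system in which $x\step{k}x$ never holds,
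together with an invariant \fn{iinv} that holds in initial states and is
preserved by \fn{next}. In all the numbered properties below, $x$ ranges over
the states satisfying \fn{iinv}, and $k,l$ range over $K$.

A \emph{run} consists of states $x_0,x_1,\dots$ with $\fn{init}(x_0)$ and picks
$p_1,p_2,\dots\in K\cup\{\fn{nil}\}$. If $p_i$ is \fn{nil} or is blocked in
$x_{i-1}$, then $x_i=x_{i-1}$. Otherwise $x_{i-1}\step{p_i}x_i$. Task $k$
\emph{moves} at time $i$ if $p_i=k$ and $x_i\ne x_{i-1}$. The run is
\emph{fair} if every task is picked infinitely often, and \emph{valid} if every
task moves infinitely often.

In~\cite{Sumners}, ``infinitely often'' is expressed by a natural-number
counter (\fn{fair} or \fn{prog}) that decreases at each time when the event
does not occur. The two forms are equivalent. Such a counter cannot decrease
forever, and if the event recurs, the distance from $i$ to its first occurrence
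strictly after $i$ is such a counter.

In a run of an implementation, every state satisfies \fn{iinv}, and an
unblocked task moves whenever it is picked. We use fairness only through the
following consequence.
\begin{itemize}
\item[(F)] In a fair run of an implementation, a task that is unblocked from
some time on moves infinitely often.
\end{itemize}

\section{Proof Reduction to Progress of the Implementation}\label{sec:match}

Our first goal is to remove the specification from the problem. It is a system
with the same identifiers $K$, and we mark its predicates with primes. The
implementation \emph{matches} it if there are a function \fn{map} from
implementation states to specification states and an ordinal-valued function
\fn{rank} such that:
\begin{align}
&\fn{init}(x)\imp\fn{init}'(\fn{map}(x)),\tag{M0}\\
&x\step{k}y\ \wedge\ \neg\fn{blok}(x,k)\ \wedge\ \fn{map}(x)\ne\fn{map}(y)
  \notag\\
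&\qquad\imp\fn{next}'(\fn{map}(x),\fn{map}(y),k)\ \wedge\
  \neg\fn{blok}'(\fn{map}(x),k),\tag{M1}\\
&x\step{k}y\ \wedge\ \fn{map}(x)=\fn{map}(y)
  \imp\fn{rank}(k,y)<\fn{rank}(k,x),\tag{M2}\\
&x\step{l}y\ \wedge\ l\ne k\imp\fn{rank}(k,y)\le\fn{rank}(k,x).\tag{M3}
\end{align}
These are the requirements of \fn{def-match-systems} in~\cite{Sumners}, with
the condition on initial states written out.

The \emph{image} of a run has states $\fn{map}(x_i)$. Its pick at time $i$ is
$p_i$ if $\fn{map}(x_i)\ne\fn{map}(x_{i-1})$, and \fn{nil} otherwise.
\emph{Fair stuttering refinement} means that the image of every fair run is a
valid run of the specification. The standard rank argument for
stuttering~\cite{MNS,RaySumners,Sumners} reduces this to the validity of the
fair runs themselves.

\begin{lemma}\label{lem:match}
If an implementation matches a specification, then the image of each valid run
is a valid run of the specification.
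\end{lemma}

\begin{proof}
The image is a run by (M0) and (M1). Suppose that $k$ moves only finitely often
in the image. From some time on, each move of $k$ in the implementation leaves
the mapped state unchanged, and so lowers $\fn{rank}(k,\cdot)$ by (M2). No
other step raises this rank, by (M3). Since $k$ moves infinitely often in the
implementation, we obtain an infinite descending sequence of ordinals, which is
impossible.
\end{proof}

\section{Proof Reduction to Pairs of Tasks}\label{sec:pairs}

We now give the states a structure and prove the main theorem. In a \emph{task
system}, $K$ is finite and a state $x$ assigns a task state $x[k]$ to each
$k\in K$. The system is determined by three task-level predicates:
\begin{itemize}
\item $\fn{init}(x)$ means that $\fn{t-init}(x[k],k)$ holds for all $k$;
\item $x\step{k}y$ means that $\fn{t-next}(x[k],y[k],x)$ holds and $y[l]=x[l]$
for all $l\ne k$;
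\item $\fn{blok}(x,k)$ means that $\fn{t-blok}(x[k],x[l])$ holds for some $l$,
in which case we say that $l$ \emph{blocks} $k$.
\end{itemize}
To prove progress, the user supplies a predicate \fn{t-noblk}, a deadlock rank
\fn{t-nlock} and a starvation rank \fn{t-nstrv}, and checks the four properties
of \fn{def-valid-tr-system}. With $a=x[k]$, $b=x[l]$ and $c$ any task state,
they are:
\begin{align}
&\fn{t-noblk}(a,b)\imp\neg\fn{t-blok}(a,b),\tag{T1}\\
&\fn{t-noblk}(a,b)\ \wedge\ \fn{t-next}(b,c,x)\imp\fn{t-noblk}(a,c),\tag{T2}\\
&\fn{t-blok}(a,b)\imp\fn{t-nlock}(l,x)<\fn{t-nlock}(k,x),\tag{T3}\\
&\neg\fn{t-noblk}(a,b)\ \wedge\ \neg\fn{t-noblk}(a,c)\ \wedge\
  \fn{t-next}(b,c,x)\notag\\
&\qquad\imp\fn{t-nstrv}(a,c)<\fn{t-nstrv}(a,b).\tag{T4}
\end{align}
We let both ranks take arbitrary ordinal values. In~\cite{Sumners},
\fn{t-nstrv} is restricted to natural numbers or lists of them, because its
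values have to be summed and combined.

\begin{theorem}[Sumners' reduction]\label{thm:main}
Let the implementation be a task system, on finitely many tasks, that satisfies
\textup{(T1)--(T4)}. Then each of its fair runs is valid. If it also matches a
specification, then the image of each fair run is a valid run of the
specification.
\end{theorem}

\begin{proof}
Take a fair run, and suppose that the set $S$ of tasks that move only finitely
often is nonempty. Fix a time $t$ after which no member of $S$ moves. Choose
$k\in S$ with $\fn{t-nlock}(k,x_t)$ least, and let $a=x_t[k]$. This is the
state of $k$ from time $t$ on. We claim that each task $l$ blocks $k$ at only
finitely many times.

If $l\in S$, then $l$ does not block $k$ at time $t$, by (T3) and the choice of
$k$. Neither task changes state again, so $l$ never blocks $k$ afterwards.

If $l\notin S$, let $b_0=x_t[l]$, and let $b_1,b_2,\dots$ be the states of $l$
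after its successive later moves. Then $\fn{t-noblk}(a,b_j)$ holds for some
$j$, since otherwise the ordinals $\fn{t-nstrv}(a,b_j)$ would descend forever
by (T4). By (T2) it holds for all larger $j$. By (T1), $l$ never blocks $k$
after reaching $b_j$.

This proves the claim. As $K$ is finite, $k$ is unblocked from some time on. By
(F) it moves infinitely often, contradicting $k\in S$. So the run is valid, and
Lemma~\ref{lem:match} gives the assertion about its image.
\end{proof}

When the specification is also a task system, matching can be checked one task
at a time. As in~\cite{Sumners}, put $\fn{map}(x)[k]=\fn{t-map}(x[k])$ and
$\fn{rank}(k,x)=\fn{t-rank}(x[k])$. A step of $k$ changes only entry $k$ of $x$
and of $\fn{map}(x)$, so (M3) holds with equality. Property (M0) holds if
$\fn{t-init}(a,k)$ implies $\fn{t-init}'(\fn{t-map}(a),k)$. Properties (M1) and
(M2) unfold to the following checks on each step $\fn{t-next}(a,c,x)$ with
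$a=x[k]$:
\begin{itemize}
\item if $\fn{t-map}(a)\ne\fn{t-map}(c)$ and $k$ is unblocked in $x$, then $k$
is unblocked in $\fn{map}(x)$ and
$\fn{t-next}'(\fn{t-map}(a),\fn{t-map}(c),\fn{map}(x))$ holds;
\item if $\fn{t-map}(a)=\fn{t-map}(c)$, then $\fn{t-rank}(c)<\fn{t-rank}(a)$.
\end{itemize}
This completes the reduction of fair stuttering refinement to task-level
checks.

\section{Example -- Progress in a Bakery Algorithm}\label{sec:bakery}

To see the set $S$ in a concrete case, we run the argument directly on the
version of Lamport's algorithm~\cite{Lamport} used in~\cite{Sumners}. We treat
only progress, and write the shared maximum as a variable $M$. Each of finitely
many tasks has a distinct index, starts at location $0$ with both flags clear,
and cycles through these locations:
\begin{center}
\begin{tabular}{cl}
0 & set \fn{choosing}\\
1 & $\fn{temp}:=M$\\
2 & $\fn{pos}:=\fn{temp}+1$ and set \fn{pos-valid}\\
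3 & $M:=\max(M,\fn{pos})$\\
4 & clear \fn{choosing}\\
5 & blocked by any task with \fn{choosing} set\\
6 & blocked by any task with \fn{pos-valid} set and a smaller ticket\\
7 & clear \fn{pos-valid}
\end{tabular}
\end{center}
A \emph{ticket} is the pair of \fn{pos} and the index, compared
lexicographically. Note that $M$ never decreases, and that a task at location
$5$ or $6$ has \fn{choosing} clear, \fn{pos-valid} set and $\fn{pos}\le M$.

Suppose that $S$ contains a task $k$ in some fair run. By (F), every member of
$S$ comes to rest at $5$ or $6$. A task outside $S$ would pass through $1$ and
$2$ after $k$ has stopped and obtain a larger ticket than $k$. It would then be
blocked at $6$ forever, which is absurd. So $S=K$. Once all tasks have stopped,
none is choosing, and the one with the least ticket stays unblocked. This
contradicts (F).

\section{Further Reductions and Remarks}\label{sec:further}

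The proof in~\cite{Sumners} passes through the system-level properties of
\fn{def-valid-system}, which are of use even for systems without a task
structure. They concern a predicate $\fn{noblk}(k,x)$, an ordinal
$\fn{nstrv}(k,x)$ and a task $\fn{starver}(k,x)$. When $\fn{noblk}(k,x)$ holds,
they require:
\begin{align}
&\neg\fn{blok}(x,k),\tag{S1}\\
&x\step{l}y\ \wedge\ l\ne k\imp\fn{noblk}(k,y).\tag{S2}
\end{align}
When it fails, they require, with $s=\fn{starver}(k,x)$:
\begin{align}
&\neg\fn{blok}(x,s),\tag{S3}\\
&x\step{s}y\ \wedge\ s\ne k\imp\fn{nstrv}(k,y)<\fn{nstrv}(k,x),\tag{S4}\\
&x\step{l}y\ \wedge\ l\ne k\imp\fn{nstrv}(k,y)\le\fn{nstrv}(k,x),\tag{S5}\\
&x\step{l}y\ \wedge\ l\notin\{k,s\}\ \wedge\ \fn{nstrv}(k,y)=\fn{nstrv}(k,x)
  \imp\fn{starver}(k,y)=s.\tag{S6}
\end{align}
We prove both of Sumners' reductions involving these properties, so that
nothing is lost by bypassing them. The first is a form of the method of helpful
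directions~\cite{LPS,Francez}, and the proof is his with the counters removed.

\begin{proposition}\label{prop:system}
If an implementation, with $K$ finite or infinite, satisfies
\textup{(S1)--(S6)}, then each of its fair runs is valid. If it also matches a
specification, then the image of each fair run is a valid run of the
specification.
\end{proposition}

\begin{proof}
Suppose that $k$ does not move after time $t$ in a fair run. If
$\fn{noblk}(k,x_i)$ holds for some $i\ge t$, then (S2) and (S1) keep $k$
unblocked, contradicting (F). Otherwise $\fn{nstrv}(k,x_i)$ is eventually
constant by (S5). From then on the current starver never moves: $k$ does not
move, and (S4) excludes a move of a starver other than $k$. By (S6) the starver
is therefore one fixed task. It stays unblocked by (S3), again contradicting
(F). Lemma~\ref{lem:match} gives the second assertion.
\end{proof}

The second reduction asserts that a system-level measure exists, so here we do
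build one. We keep Sumners' idea of comparing ranks lexicographically along a
path from $k$. However, we use all paths at once, so that the paths do not
depend on the state. The set $R(x)$ below resembles a stubborn
set~\cite{Valmari}, in that outside steps cannot affect which of its members
are blocked.

\begin{proposition}\label{prop:task}
If the implementation is a task system, on finitely many tasks, that satisfies
\textup{(T1)--(T4)}, then there are functions \fn{noblk}, \fn{nstrv} and
\fn{starver} satisfying \textup{(S1)--(S6)}. If \fn{t-nstrv} is bounded by an
ordinal below $\varepsilon_0$, then \fn{nstrv} can be bounded by one too.
\end{proposition}

\begin{proof}
Let $\fn{noblk}(k,x)$ mean that $\fn{t-noblk}(x[k],x[l])$ holds for all $l$.
Then (T1) and (T2) give (S1) and (S2).

Define the weight $w_x(m,l)$ to be $0$ if $\fn{t-noblk}(x[m],x[l])$ holds, and
$\fn{t-nstrv}(x[m],x[l])+1$ otherwise. For a step $x\step{l}y$ and $m\ne l$,
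properties (T2) and (T4) give
\[
w_y(m,l)<w_x(m,l)\quad\text{or}\quad w_y(m,l)=w_x(m,l)=0.\tag{$*$}
\]
Fix $k$, and let $n=|K|$. For each enumeration $k=k_0,k_1,\dots,k_{n-1}$ of
$K$, form the \emph{row}
\[
w_x(k_0,k_1),\ w_x(k_1,k_2),\ \dots,\ w_x(k_{n-2},k_{n-1}),
\]
and replace all entries after its first zero by zeros. Let $V(x)$ be the
concatenation of the rows in a fixed order. Its length $d$ does not depend on
$x$. Choose an infinite ordinal $\alpha$ above all weights in all states, and
let $\fn{nstrv}(k,x)<\alpha^d$ be the ordinal with base-$\alpha$ digits $V(x)$.
Comparing these ordinals is the same as comparing the tuples
lexicographically. If \fn{t-nstrv} is bounded below $\varepsilon_0$, we can
take $\alpha<\varepsilon_0$, and then $\alpha^d<\varepsilon_0$.

Let $R(x)$ consist of $k$ and the tasks reachable from $k$ along pairs of
positive weight. A path without repetitions extends to an enumeration. Hence a
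task $l\ne k$ lies in $R(x)$ exactly when, in some row, $l=k_j$ and entry $j$
is positive. In particular, $V(x)$ determines $R(x)$. By (T1), every blocker of
a member of $R(x)$ is in $R(x)$. By (T3), a member with least \fn{t-nlock} is
therefore unblocked. Let $\fn{starver}(k,x)$ be the first unblocked member of
$R(x)$ in a fixed order on $K$. (Outside the invariant, let it be $k$.) This
gives (S3).

Now let $x\step{l}y$ with $l\ne k$. Consider any row, and let $j$ be the index
with $l=k_j$. The entries before entry $j$ do not change. If entry $j$ is
positive, it decreases by $(*)$. If it is zero, it stays zero, either because
of an earlier zero or by $(*)$, and so the whole row is unchanged.

Thus $V(y)<V(x)$ if $l\in R(x)$, and $V(y)=V(x)$ otherwise. This gives (S4) and
(S5). In the second case $R(y)=R(x)$, no member of this set has changed state,
and in both $x$ and $y$ its members can be blocked only by one another. The
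same members are therefore unblocked, which gives (S6).
\end{proof}

The bound in Proposition~\ref{prop:task} keeps \fn{nstrv} within the ACL2
ordinals when \fn{t-nstrv} is a natural number or a fixed-length list of them.
The tuple $V(x)$ has $(n-1)!\,(n-1)$ entries, against at most $n$ sums
in~\cite{Sumners}, so the original measure is the better one to evaluate. A
user of Theorem~\ref{thm:main} needs neither.

Finally, the proof of Theorem~\ref{thm:main} uses the finiteness of $K$ only in
its last paragraph. The theorem remains true for infinite $K$ provided that,
for each invariant state $x$ and each $k$, $\fn{t-noblk}(x[k],x[l])$ fails for
only finitely many $l$. Indeed, by (T2) and (T1), a task $l$ with
$\fn{t-noblk}(a,x_t[l])$ never blocks $k$ from time $t$ on, and the claim in
the proof handles the finitely many others.

\end{document}
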